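# Likelihood Evaluation without Particles for Dynamic Equilibrium Models with Small Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-linear equilibrium models are usually estimated by adding measurement error to a perturbation solution and running a particle filter. We show that, for small shocks, a deterministic recursion approximates the likelihood of the exact equilibrium to exponential accuracy. We assume that the model is analytic and determinate, and that its linearized observables have a uniformly invertible covariance matrix. Shocks are Gaussian with small standard deviation $\sigma$, truncated at a fixed small level. For all data in a fixed neighbourhood of the steady state, the recursion attains an error of order $e^{-c/\sigma^2}$ per shock at a cost linear in the sample size $T$. Measurement error may be zero, and under bounds on row and column sums the constants depend on neither $T$ nor the dimension. In fixed dimension, the order-$k$ solution yields a closed-form density within $C\sqrt T\sigma^k$ of the exact law in total variation. No method that uses only this solution is valid for all such models when $T\sigma^{2k}\to\infty$.

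## 1. Introduction

Likelihood-based estimation of a non-linear dynamic stochastic general equilibrium (DSGE) model usually takes three steps. The model is solved by perturbation, often with pruning (Kim et al., 2008; Andreasen et al., 2018). Measurement errors are added to the observables. The likelihood is then estimated with a particle filter (Fernández-Villaverde and Rubio-Ramírez, 2007). Each step moves the result away from the likelihood of the equilibrium itself.

Fulop, Heng and Li (2022) made the third step far more precise with annealed controlled sequential Monte Carlo (SMC). Their study also points to three remaining difficulties. Solution errors accumulate in the log-likelihood, calibrated measurement errors can reverse economic conclusions, and larger models expose particle filters to the curse of dimensionality. We address all three in the regime of small shocks, which is the regime that justifies a perturbation solution. Throughout, the model is analytic and determinate, its shocks are truncated Gaussian variables, and its linearization satisfies a non-singularity condition.

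Our first contribution is an error bound that runs from the equilibrium conditions to the computed likelihood. A Kalman filter with polynomial corrections, supplied with the order-$k$ solution, returns a number $L_k(y)$ with
$$|\log p(y)-L_k(y)|\le n\sigma^k\{C(\|y\|_\infty/\sigma+\sqrt k)\}^{k+2}.$$
Here $p$ is the likelihood of the exact equilibrium and $n$ is the total number of scalar shocks. The bound holds for $k\le c/\sigma^2$ and $\|y\|_\infty\le c$, whether or not the model generated the data. Its constants depend on row and column sums, but not on the sample size or the dimension. The underlying series can diverge, yet a suitable $k$ makes the error per shock exponentially small.

Second, we determine how long a sample a given solution order can support. In fixed dimension, a normalized version of the recursion is within $C\sqrt T\sigma^k$ of the exact law in total variation. The exact likelihood of the pruned solution, which an ideal particle filter would return, satisfies the same bound. When $T\sigma^{2k}\to\infty$, no use of the order-$k$ solution is valid for all models. The recursion thus has the same worst-case range of validity as a particle filter with zero variance.

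Third, we transfer these bounds to posterior distributions and verify the assumptions in two settings. In the new Keynesian model of Fulop, Heng and Li (2022), under a rank condition, measurement error on output growth alone suffices. In a weakly coupled network economy, the constants do not depend on the number of sectors.

Polynomial corrections to a Gaussian filter go back to Sorenson and Stubberud (1968). The closest works are Komunjer and Sizova (2017), who perturb the filter of a model with linear Gaussian states, and Kurisaki (2025, 2026a,b), who derives finite-dimensional small-noise expansions for diffusions observed with non-degenerate noise over a fixed horizon. The idea of such a recursion is theirs. What is new here is the control of its remainder jointly in order, sample size and dimension, for an implicitly defined equilibrium and without observation noise.

Other deterministic methods for DSGE models use Gaussian quasi-likelihoods (Andreasen, 2013; Kollmann, 2015), or invert the model when shocks and observables are equal in number (Kollmann, 2017). Fernández-Villaverde et al. (2006) and Ackerberg et al. (2009) study how solution error affects likelihoods and estimators.

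Our proof reduces the likelihood to an $n$-dimensional Laplace integral. Katsevich and Katsevich (2026) treat such integrals under Euclidean bounds when $n\sigma^2$ is small, whereas $n$ is unrestricted here. The use of $\ell^1$ and $\ell^\infty$ bounds to remove the dimension follows Sjöstrand (2000). The inversion of an integration-by-parts identity on power series is borrowed from matrix models (Guionnet and Maurel-Segala, 2007).

Section 2 describes the models, and Section 3 gives the recursion and the main theorems. Section 4 treats parameter inference, Section 5 contains the applications, and Section 6 concludes. Proofs are in the Appendix.

## 2. State-space representation

Let $s_t\in\mathbb R^d$ and $y_t\in\mathbb R^{d_y}$ be the model variables and the observables, measured as deviations from the deterministic steady state. With $h=\sigma^2$, they satisfy
$$\mathbb E_t f(s_{t+1},s_t,s_{t-1},\xi_t,h)=0,\qquad y_t=Hs_t. \tag{1}$$
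The coordinates of the shocks $\xi_t\in\mathbb R^{d_\varepsilon}$ are independent $\mathcal N(0,\sigma^2)$ variables conditioned to lie in $[-r,r]$. Bounded support is the usual condition for a local equilibrium to exist (Jin and Judd, 2002). Since $r$ is fixed, the truncation occurs at $r/\sigma$ standard deviations.

Measurement errors, if any, are coordinates of $\xi_t$, and non-linear observables are coordinates of $s_t$. The argument $h$ allows (1) to describe solved models with risk corrections. The economy starts at $s_{-T_0}=0$ for some $T_0\ge0$, and we observe $y=y_{1:T}$. The number of scalar shocks is $n=(T+T_0)d_\varepsilon$.

We write $\|\cdot\|$ for the maximum norm and $\mathbb D_R$ for the complex polydisc $\{\|v\|<R\}$. For a matrix, $|\cdot|$ denotes the largest of all its absolute row and column sums. Fix a constant $M\ge1$.

**Assumption 1.**

(i) The function $f$ is holomorphic on $\mathbb D_{1/M}$, is real at real points, and has $f(0)=0$. On this set $\|f\|\le M$ and $|Df|\le M$, where $Df$ is the Jacobian in the first four arguments.

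(ii) Write $Df(0)=(f_+,f_0,f_-,f_\xi)$. A real matrix $A$ solves $f_+A^2+f_0A+f_-=0$, and $J=f_+A+f_0$ is invertible. With $N=-J^{-1}f_+$, each of $|J^{-1}|$, $|H|$, $\sum_{j\ge0}|A^j|$ and $\sum_{j\ge0}|N^j|$ is at most $M$.

For a single model, this amounts to analyticity and the Blanchard–Kahn conditions. The linear solution is $s_t=As_{t-1}+B\xi_t$, where $B=-J^{-1}f_\xi$. Stack its observables as $G\xi$ and put $S=GG^\top$.

**Assumption 2.** The matrix $S$ is invertible and $|S^{-1}|\le M$.

**Proposition 1.** *Under Assumption 1 there are $c_0,r_0>0$, depending only on $M$, such that the following holds for $\sigma\le r\le r_0$. Exactly one adapted process with $s_{-T_0}=0$ and $\sup_t\|s_t\|\le c_0$ solves (1) for all $t>-T_0$. It has the form $s_t=g(s_{t-1},\xi_t)$, and as $\sigma\to0$,*
$$\sigma^{-1}g(\sigma x,\sigma\varepsilon)\sim Ax+B\varepsilon+\sum_{j\ge1}\sigma^jg_j(x,\varepsilon). \tag{2}$$
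*The $g_j$ are the usual perturbation coefficients for Gaussian shocks, and $g_j$ is a polynomial of degree at most $j+1$.*

We call this process the *exact equilibrium*, and $(A,B,g_1,\dots,g_{k-1})$ the *order-$k$ solution*. We write $p$ for the law of $y$ under the exact equilibrium and for its density near the origin, where a continuous version exists under Assumption 2.

**Proposition 2.** *Fix a model satisfying Assumption 1. After enlarging $M$, Assumption 2 holds for all $T$ in either of two cases:*

*(a) every observable has its own measurement error, with standard deviation a fixed positive multiple of $\sigma$;*

*(b) $H(I-e^{-i\omega}A)^{-1}B$ has full row rank for every real $\omega$, and $T_0$ is large enough.*

*In case (b), one $M$ serves for all added measurement errors with standard deviations between zero and a fixed multiple of $\sigma$.*

Case (b) says that the linearized observables have a non-singular spectral density. It allows more shocks than observables, and it allows non-invertible moving averages.

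From now on $r\le r_0$ is fixed, with $r_0$ small enough in terms of $M$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$ and $r$ and may change between statements.

## 3. Likelihood estimation

### 3.1. A corrected Kalman filter

Put $x_t=s_t/\sigma$, $\varepsilon_t=\xi_t/\sigma$ and $z_t=y_t/\sigma$. The filtering distribution of $x_t$ need not have a density, so we propagate its moment generating function in the form
$$e^{\lambda^\top m+\lambda^\top\Sigma\lambda/2}\,Q(\lambda),\qquad Q=1+\sigma Q_1+\sigma^2Q_2+\cdots.$$
The Kalman filter supplies $m$ and $\Sigma$, and each $Q_j$ is a polynomial. In the algorithm, $\sigma$ is a formal variable and the $z_t$ are numbers. Every series, including quotients and logarithms, is cut after $\sigma^{k-1}$. The value of $\sigma$ is inserted only in the output.

**Algorithm 1** (corrected Kalman filter of order $k$).

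(1) Set $m=0$, $\Sigma=0$ and $Q=1$.

(2) For $t=1-T_0,\dots,T$:

- (2a) *Prediction.* Set $m^-=Am$ and $\Sigma^-=A\Sigma A^\top+BB^\top$. Define $Q^-$ by
$$e^{\lambda^\top m^-+\lambda^\top\Sigma^-\lambda/2}Q^-(\lambda)=\exp\Big\{\sum_j\sigma^j\lambda^\top g_j(\partial_{\beta_1},\partial_{\beta_2})\Big\}\Big[e^{\beta_1^\top m+\beta_1^\top\Sigma\beta_1/2+\beta_2^\top\beta_2/2}Q(\beta_1)\Big],$$
where the right side is evaluated at $(\beta_1,\beta_2)=(A^\top\lambda,B^\top\lambda)$. If $t\le0$, set $(m,\Sigma,Q)=(m^-,\Sigma^-,Q^-)$ and skip (2b).

- (2b) *Update.* Let $\phi_t$ be the density of $\mathcal N(Hm^-,\Omega_t)$, where $\Omega_t=H\Sigma^-H^\top$. Let $m(z)$ and $\Sigma$ be the Kalman mean and covariance after observing $z$. Put
$$\mathcal G(z,\lambda)=\phi_t(z)e^{\lambda^\top m(z)+\lambda^\top\Sigma\lambda/2},\qquad Q^+(z,\lambda)=\mathcal G^{-1}\,Q^-(\lambda-H^\top\partial_z)\,\mathcal G.$$
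Set $\chi_t(z)=Q^+(z,0)$, $m=m(z_t)$ and $Q=Q^+(z_t,\cdot)/\chi_t(z_t)$.

**Output:** $L_k(y)=\sum_{t=1}^T\{\log\phi_t(z_t)+\log\chi_t(z_t)\}-Td_y\log\sigma$.

For $k=1$ this is the Kalman filter. The only matrices inverted are the $\Omega_t$, which are positive definite by Assumption 2. As an illustration, the model $y_t=\xi_t+\xi_t^2$ gives $\chi_t(z)=1+\sigma(z^3-2z)+\cdots$.

By induction, every coefficient of $\sigma^j$ has degree at most $3j$. With $\bar d=d+d_y+d_\varepsilon$, the arithmetic cost of one period is therefore polynomial in
$$\binom{3k+\bar d}{\bar d}\le\min\{(\bar d+1)^{3k},(3k+1)^{\bar d}\}.$$
It is polynomial in the dimension for a fixed order, and polynomial in the order for a fixed dimension.

### 3.2. Analysis of the corrected Kalman filter

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\sigma\le c$. For every $y$ with $\|y\|\le c$ and every integer $1\le k\le c/\sigma^2$,*
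$$|\log p(y)-L_k(y)|\le n\sigma^{-2}\{C(\|y\|+\sigma\sqrt k)\}^{k+2}. \tag{3}$$
*The constants do not depend on $T$, $T_0$, $k$ or the dimensions.*

**Corollary 1.** *Under the same assumptions:*

*(i) Some $k$ of order $\sigma^{-2}$ gives an error of at most $Cne^{-c/\sigma^2}$.*

*(ii) If $0<\eta<1$ and $n/\eta\le e^{c/\sigma^2}$, then $k=\lceil\log_2\{n/(\eta\sigma^2)\}\rceil$ gives an error of at most $\eta$. In fixed dimension, given the order-$k$ solution, this takes $n\,\mathrm{polylog}\{n/(\eta\sigma)\}$ operations.*

*(iii) Suppose that (1) is a solved model $s_t=g(s_{t-1},\xi_t,h)$ with $g$ globally defined, and that $n\le e^{c/\sigma^2}$. Drive it by untruncated Gaussian shocks. For data from this model, with probability at least $1-Ce^{-c/\sigma^2}$, its log-likelihood satisfies (3) up to an additional $Ce^{-c/\sigma^2}$.*

Part (iii) covers the pruned models to which particle filters are applied.

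Two examples show that neither the stopping order nor the error floor can be removed. For $y_t=\xi_{1,t}+\xi_{2,t}^2$,
$$\chi_t(0)=\sum_{j\ge0}(-\sigma^2/2)^j\,(4j-1)!!/j!,$$
which has zero radius of convergence. For $y_t=\xi_t$, the log-likelihood contains the term $-n\log\mathbb P\{|\mathcal N(0,\sigma^2)|\le r\}$ when $T_0=0$. This depends on $r$, whereas the coefficients in (2) do not.

### 3.3. The sample size supported by an order-$k$ solution

Normalizing each predictive density makes much of the error in (3) cancel over time. Let $P_t$ be the series $\sqrt{\chi_t}$ cut after $\sigma^{k-1}$. Using the squared-polynomial form of Gallant and Nychka (1987), define
$$q_t(z_t\mid z_{1:t-1})=\frac{\phi_t(z_t)P_t(z_t)^2}{\int\phi_tP_t^2},$$
with $q_t=\phi_t$ if $P_t\equiv0$. The denominator is a Gaussian moment, so $q_t$ has a closed form. Let $q^{(k)}$ be the resulting density of $y$.

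The *pruned solution* of order $k$ expands the path generated by (2) in powers of $\sigma$ and keeps the terms through $\sigma^{k-1}$ (Lombardo and Uhlig, 2018). Let $p^{(k)}$ be the law of its observables under untruncated Gaussian shocks. Finally, let $\tilde p$ be the law obtained from $p$ by replacing the first observable $y_{1,t}$ with $y_{1,t}+y_{1,t}^{k+1}$. This replacement changes no Taylor coefficient of order $k$ or less.

**Theorem 2.** *Let Assumptions 1 and 2 hold for all $T$, and let the constants also depend on $k$, $T_0$ and the dimensions. For $\sigma\le c$ and every $T$:*

*(i) $\mathrm{TV}(p,q^{(k)})\le C\sqrt T\sigma^k$;*

*(ii) $\mathrm{TV}(p,p^{(k)})\le C\sqrt T\sigma^k$;*

*(iii) $\mathrm{TV}(p,\tilde p)\ge1-C/(T\sigma^{2k})$.*

By (iii), any law computed from the order-$k$ solution is at distance at least $1/2-C/(T\sigma^{2k})$ from one of two models that share this solution. The condition $T\sigma^{2k}\to0$ is thus the best possible, and $q^{(k)}$ attains it.

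Filters with Gaussian predictive densities cannot attain it for $k\ge2$. In the model $y_t=\xi_t+\xi_t^2$, the $z_t$ are independent, with bounded moments and third cumulant $6\sigma+o(\sigma)$. By the Cauchy–Schwarz inequality, their law is at Hellinger distance at least $c\sigma$ from every normal law. Any such filter therefore has Hellinger affinity at most $(1-c\sigma^2)^T$ with $p$, and it fails once $T\sigma^2\to\infty$.

## 4. Parameter inference

Let the model depend measurably on a parameter $\theta$, and let the data be $y_t=\bar y(\theta)+H(\theta)s_t$. Suppose that Assumptions 1 and 2 hold for all $T$, with the same $M$, throughout the support of the prior.

**Corollary 2.** *Let $\sigma\le c$.*

*(i) Suppose that $\sup_{\theta,t}\|y_t-\bar y(\theta)\|\le c$ and $k\le c/\sigma^2$. Let $\eta$ be the supremum over $\theta$ of the bound (3) for the centred data. Replacing the log-likelihood by $L_k$ changes the log model evidence by at most $\eta$, and it changes the posterior density by a factor in $[e^{-2\eta},e^{2\eta}]$.*

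*(ii) Under the prior predictive distribution, the expected total variation distance between the exact posterior and the posterior based on $q^{(k)}$ is at most $C\sqrt T\sigma^k$, with constants as in Theorem 2.*

In this regime, an SMC$^2$ algorithm can therefore be replaced by an SMC sampler over $\theta$ alone, at the price of the stated bias.

## 5. Applications

### 5.1. A new Keynesian model

Consider the model of An and Schorfheide (2007), as estimated by Fulop, Heng and Li (2022). Its observables are output growth, inflation and the interest rate, and its equilibrium conditions are analytic. Fix a determinate and stationary parameter value at which the three structural shocks have positive variance. Assumption 1 then holds.

In the linearized model, detrended output is $\hat{\mathsf y}_t=\hat{\mathsf c}_t+\hat{\mathsf g}_t$, where $\hat{\mathsf c}_t$ is consumption and $\hat{\mathsf g}_t$ is the autoregressive spending shock. Consumption, inflation $\hat\pi_t$ and the interest rate $\hat{\mathsf R}_t$ are linear in two variables: the policy term $\rho_R\hat{\mathsf R}_{t-1}+\varepsilon_{R,t}$ and technology growth $\hat{\mathsf z}_t$. Let $\Xi$ be the $2\times2$ matrix that maps these two variables to $(\hat\pi_t,\hat{\mathsf R}_t)$.

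**Proposition 3.** *If $\Xi$ is invertible, the rank condition of Proposition 2(b) holds whenever output growth has positive measurement error, even if the other two observables have none. It fails at frequency zero when all three measurement errors vanish.*

### 5.2. A network economy

Consider $d$ sectors with
$$s_t=W_+\mathbb E_t\varphi_+(s_{t+1})+W_-\varphi_-(s_{t-1})+\xi_t.$$
The fixed real-analytic functions $\varphi_\pm$ act on each coordinate and satisfy $\varphi_\pm(0)=0$ and $\varphi_\pm'(0)=1$. An arbitrary subset of the sectors is observed without error.

**Proposition 4.** *If $|W_\pm|\le1/10$, then Assumptions 1 and 2 hold with an $M$ that depends only on $\varphi_\pm$.*

For fixed $k$ and $T_0=0$, Algorithm 1 then takes $Td^{O(k)}$ operations, and its error bound per sector and period does not depend on $d$.

## 6. Concluding remarks

For analytic, determinate and non-singular models with small truncated Gaussian shocks, the likelihood of the exact equilibrium can be computed deterministically to exponential accuracy. The sample size that can be supported is set by the order of the solution, and exact filtering does not extend it in the worst case.

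These results are local. We have not evaluated the constants, which deteriorate as the model approaches a unit root or a singular spectral density, so the theorems do not certify accuracy at a particular calibration. They also exclude occasionally binding constraints and non-Gaussian shocks, such as those in autoregressive gamma volatility. For such models, annealed controlled SMC retains its role.

# Appendix

## A. Dimension-free expansions

**Lemma 1.** *If $\psi$ is holomorphic and $|\psi|\le1$ on $w+\mathbb D_\delta$, then $\sum_i|\partial_i^j\psi(w)|\le j!\,\delta^{-j}$ for every $j\ge1$.*

*Proof.* By Cauchy's estimate, the degree-$j$ part of the Taylor series at $w$ is bounded by one on the closure of $\mathbb D_\delta$. Evaluate it at $(\omega_ib_i)_i$, where $|b_i|=\delta$, and average over independent uniform $j$th roots of unity $\omega_i$. Only pure powers survive, which leaves $\sum_ib_i^j\partial_i^j\psi(w)/j!$. Choose the phases of the $b_i$ so that every term is non-negative. ∎

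Fix $\varrho>0$. Let $\psi_m$ be the degree-$m$ part of a power series $\psi$, and put $\|\psi\|_*=\sum_m\sup_{\mathbb D_\varrho}|\psi_m|$. Cauchy's estimate gives $\|\psi\|_*\le2\sup_{\mathbb D_{2\varrho}}|\psi|$.

Let $V$ be holomorphic on $\mathbb D_{2\varrho}$ with $\|\nabla V\|\le\kappa$. For complex $h$ and an integer $K\ge1$, define
$$U=\sum_{m=1}^K\psi_m/m,\qquad\mathcal L\psi=h\Delta U-\nabla V\cdot\nabla U.$$
Apply Lemma 1 with $\delta=\varrho/m$ and use $(1+1/m)^m\le e$. On $\mathbb D_\varrho$, this gives
$$\sum_i|\partial_i\psi_m|\le\frac{em}{\varrho}\sup_{\mathbb D_\varrho}|\psi_m|,\qquad\sum_i|\partial_i^2\psi_m|\le\frac{2em^2}{\varrho^2}\sup_{\mathbb D_\varrho}|\psi_m|.$$
The suprema over $\mathbb D_\varrho$ of the homogeneous parts of $\nabla V$ sum to at most $2\kappa$. Hence
$$\|\mathcal L\|_*\le2e(|h|K/\varrho^2+\kappa/\varrho). \tag{4}$$
When the right side is at most $1/2$, define
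$$E_V^K\psi=\sum_{j\ge0}(\mathcal L^j\psi)(0).$$
Then $|E_V^K\psi-\psi(0)|\le2\|\mathcal L\|_*\|\psi\|_*$. For $V=0$ we have $E_0^K\psi=\sum_{2j\le K}(h\Delta/2)^j\psi(0)/j!$, which is the Gaussian expectation of the degree-$K$ Taylor polynomial of $\psi$.

**Lemma 2.** *Suppose in addition that $V$ is real at real points, $4\kappa\le a\le\varrho/5$ and $0<h\le a^2$. Let $\mu_V$ be the probability measure on $[-a,a]^n$ with density proportional to $e^{-(w^\top w/2+V)/h}$. Then*
$$|\mu_V(\psi)-E_V^K\psi|\le2(5^{-K}+8e^{-a^2/(8h)})\|\psi\|_*.$$

*Proof.* By Euler's identity, $\psi-\psi(0)-w\cdot\nabla U=\sum_{m>K}\psi_m$. On the cube this is at most $5^{-K}\|\psi\|_*$ in absolute value.

Let $\nu_i$ be the conditional density of $w_i$ given the other coordinates. Integration by parts gives
$$\mu_V(w\cdot\nabla U-\mathcal L\psi)=-h\,\mu_V\Big(\sum_i[\nu_i\,\partial_iU]_{w_i=-a}^{w_i=a}\Big).$$
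The derivative $w_i+\partial_iV$ is non-negative on $[a/2,a]$ and at least $a/2$ on $[3a/4,a]$. Thus $\nu_i(a)\le\nu_i(x)e^{-a^2/(8h)}$ for $x\in[a/2,3a/4]$. Integrating over $x$ gives $\nu_i(a)\le(4/a)e^{-a^2/(8h)}$, and the same bound holds at $-a$.

For $|t_i|\le2a$, Taylor expansion at $w$ and Lemma 1 with $\delta=4a$ give
$$\sum_i|\partial_iU(w+t_ie_i)|\le\|\psi\|_*\sum_{j\ge1}j(2a)^{j-1}(4a)^{-j}=\|\psi\|_*/a.$$
Combining these bounds,
$$|\mu_V(\psi)-\psi(0)-\mu_V(\mathcal L\psi)|\le(5^{-K}+8e^{-a^2/(8h)})\|\psi\|_*.$$
Apply this to $\mathcal L^j\psi$ and sum over $j\ge0$. ∎

In Taylor series, give $h$ *weight* two and every other variable weight one. Call a function $\Phi(v,\sigma)$ *regular with bound $b$* if there is $c_1\in(0,1]$ such that, for each $K\ge1$, some function $\Phi^K(v,h)$ has these properties:

- it is holomorphic and bounded by $b$ on $\{\|v\|<c_1,\ |h|<c_1/K\}$;
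- $|\Phi(v,\sigma)-\Phi^K(v,\sigma^2)|\le be^{-c_1K}$ for real $v$ and $\sigma>0$ with $(v,\sigma^2)$ in this set;
- its part of weight $j$ is the same for all $K\ge j$.

We denote this common part by $\Phi_{[j]}$. Below, $c_1$ will depend only on $M$ and $r$.

**Lemma 3.** *If $\Phi$ is regular with bound $b$, then $|\Phi_{[j]}(v,h)|\le b\{C(\|v\|+\sqrt{j|h|})\}^j$ for $j\ge1$ and all complex $v,h$. For real $v$ with $\|v\|\le c$ and $1\le m\le c/\sigma^2$,*
$$\Big|\Phi(v,\sigma)-\sum_{j<m}\Phi_{[j]}(v,\sigma^2)\Big|\le b\{C(\|v\|+\sigma\sqrt m)\}^m.$$

*Proof.* Put $x_K=(\|v\|+\sqrt{K|h|})/c_1$. Cauchy's estimate for $\zeta\mapsto\Phi^K(\zeta v,\zeta^2h)$ bounds the weight-$j$ part of $\Phi^K$ by $bx_K^j$. Taking $K=j$ proves the first claim.

For the second claim take $K=\lfloor c/\sigma^2\rfloor$, with $c$ so small that $x_K\le1/4$. The parts of weight above $K$ sum to at most $b4^{-K}$. Those of weight $j\in[m,K]$ are bounded by $bx_j^j$. For $j<K$,
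$$x_{j+1}^{j+1}/x_j^j\le(1+1/j)^{j/2}/4<1/2.$$
The total error is therefore at most $2bx_m^m+2be^{-c'/\sigma^2}$ for some $c'>0$. Finally, $e^{-c'/\sigma^2}\le\{m\sigma^2/(2c')\}^{m/2}$. ∎

## B. Proofs for the state-space representation

Put $M_1=5M^9$ and $R=40MM_1^2r$. Bounds written as $O(1)$ or $O(R^j)$ have constants that depend only on $M$, and $r$ is small in terms of $M$.

**Proof of Proposition 1.**

*Step 1: a fixed point for general expectations.* Let $\mathsf E$ be a linear functional on the bounded holomorphic functions of $\xi'\in\mathbb D_R$, and let $\delta_0$ be evaluation at zero. Call $(\mathsf E,h)$ *admissible* if
$$\mathsf E1=1,\qquad\mathsf E\xi'=0,\qquad\|\mathsf E-\delta_0\|\le1/(2M),\qquad|h|\le R^2.$$
By duality, $\mathsf E$ acts on vector-valued functions with norm at most $1+1/(2M)$. By Cauchy's estimates, it preserves holomorphy in other variables and commutes with differentiation in them.

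For $p\in\{1,\infty\}$ put $\|x\|_{A,p}=\sum_{j\ge0}\|A^jx\|_p$. This norm lies between $\|x\|_p$ and $M\|x\|_p$, and $A$ contracts it by the factor $1-1/M$. Define $\|\cdot\|_{N,p}$ likewise, and put $\|(x,\xi)\|_{(p)}=\max(\|x\|_{A,p},4M^4\|\xi\|_p)$. Since $|B|\le M^2$,
$$\|Ax+B\xi\|_{A,p}\le\{1-3/(4M)\}\|(x,\xi)\|_{(p)}.$$

Let $\mathcal D$ be the complex domain $\|(x,\xi)\|_{(\infty)}<4M^4R$. Write $g=Ax+B\xi+\gamma(x,\xi)$, and let $\tilde f$ be $f$ minus its linear part in the first four arguments. By Assumption 1(ii), the equation $\mathsf Ef(g(g,\xi'),g,x,\xi,h)=0$ is equivalent to
$$\gamma=\mathcal T\gamma:=N\,\mathsf E\gamma(g,\xi')-J^{-1}\mathsf E\tilde f(g(g,\xi'),g,x,\xi,h). \tag{5}$$

Let $\mathcal C$ be the set of holomorphic $\gamma$ on $\mathcal D$ such that $\|\gamma\|_{N,\infty}\le C_1R^2$ and $D\gamma$ has norm at most $C_1R$ from $\|\cdot\|_{(p)}$ to $\|\cdot\|_{N,p}$, for both values of $p$. This set is closed under uniform convergence.

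If $C_1R\le1/(4M^2)$, then $(g,\xi')\in\mathcal D$, and $Dg$ has norm at most $1-1/(2M)$ from $\|\cdot\|_{(p)}$ to $\|\cdot\|_{A,p}$. At the arguments in (5), the Schwarz lemma gives $\|\tilde f\|=O(R^2)$ and $|D\tilde f|=O(R)$, with constants free of $C_1$. Thus $\mathcal T\gamma$ satisfies the bounds that define $\mathcal C$, with $C_1$ replaced by $\{1-1/(2M)\}C_1+O(1)$.

Choose $C_1$ large and then $R$ small, so that $\mathcal T$ maps $\mathcal C$ into itself. The derivative bounds show that its Lipschitz constant for $\sup\|\cdot\|_{N,\infty}$ is at most $1-1/(2M)+O(R)<1$. It therefore has a fixed point, which is the uniform limit of the iterates $\mathcal T^j0$.

The fixed point inherits two properties from these iterates. It depends holomorphically on any parameter on which $(\mathsf E,h)$ does. At $(\delta_0,0)$ it satisfies $\gamma(0)=0$ and $D\gamma(0)=0$.

*Step 2: existence and uniqueness.* Let $\mathsf E_\sigma$ be expectation under the shock distribution. The Schwarz lemma gives $\|\mathsf E_\sigma-\delta_0\|\le2r/R\le1/(8M)$. Step 1 yields a real solution of (1) with $\|s_t\|<4M^4R$.

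For any solution bounded by $c_0$, iterating (1) forward gives
$$s_t-As_{t-1}-B\xi_t=-\sum_{j\ge0}N^jJ^{-1}\mathbb E_t\tilde f(s_{t+j+1},s_{t+j},s_{t+j-1},\xi_{t+j},h).$$
The uniform distance between two such solutions is therefore at most $O(1)(c_0+R)$ times itself. It vanishes when $c_0$ and $R$ are small.

*Step 3: regularity.* Take $\varrho=R/2$. By (4), $\|E_0^K-\delta_0\|\le1/(8M)$ for $|h|\le c/K$. For $h=\sigma^2\le c/K$, Lemma 2 with $a=r$ gives $\|\mathsf E_\sigma-E_0^K\|\le Ce^{-cK}$.

Let $\Theta(\mathsf E)$ be any quantity that is bounded by $b$ on admissible pairs and is holomorphic along complex lines in $\mathsf E$. Suppose that $\mathsf E$ and $\mathsf E'$ are admissible and within $1/(8M)$ of $\delta_0$. Then $\mathsf E+\zeta(\mathsf E'-\mathsf E)$ is admissible for $|\zeta|\le3/(8M\|\mathsf E'-\mathsf E\|)$, and this radius exceeds one. The Schwarz lemma gives
$$|\Theta(\mathsf E')-\Theta(\mathsf E)|\le6Mb\|\mathsf E'-\mathsf E\|. \tag{6}$$

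Let $\gamma^K$ be the fixed point for $(E_0^K,h)$. It is bounded and holomorphic in $(x,\xi,h)$, and by (6) it is within $Ce^{-cK}$ of the exact $\gamma$. For $K'>K$, the difference $E_0^{K'}-E_0^K$ is of order $|h|^{(K+1)/2}$ as $h\to0$. By (6) again, $\gamma^{K'}$ and $\gamma^K$ agree through weight $K$.

Each coordinate of $\gamma$ is thus regular with bound $C$, and its parts of weight zero and one vanish. Lemma 3 gives (2) with $g_j=\gamma_{[j+1]}(\cdot,1)$.

This series solves (5) formally, with Gaussian moments. If two formal solutions with this linear part first differ by a term $\delta$, then $\delta(x,\xi)=N\,\mathbb E\delta(Ax+B\xi,\xi')$. Iteration forces $\delta=0$, since $A$ and $N$ are stable. The $g_j$ are therefore the usual perturbation coefficients. ∎

**Proof of Proposition 2.** In case (a), $S\succeq\lambda I$ for some $\lambda>0$ independent of $T$. In case (b), the stationary covariance matrix is at least $2\lambda I$ for some such $\lambda$. It exceeds $S$ by the covariance of $(HA^{t+T_0}x)_{t\le T}$, where $x$ is a stationary linearized state. The norm of this difference tends to zero as $T_0\to\infty$, uniformly in $T$. Hence $S\succeq\lambda I$ for large $T_0$, and measurement error only increases $S$.

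We now use the Combes–Thomas argument. The blocks of $S$ decay exponentially away from the diagonal. For small $\delta>0$, conjugation by $\mathrm{diag}(e^{\pm\delta t})$ therefore changes $S$ by at most $\lambda/2$ in operator norm. Both conjugated inverses have norm at most $2/\lambda$, so block $(t,u)$ of $S^{-1}$ has norm at most $(2/\lambda)e^{-\delta|t-u|}$. Summing over $u$ bounds $|S^{-1}|$. ∎

## C. Proofs for the corrected Kalman filter

**Proof of Theorem 1.**

*Step 1: the path map.* Fix an admissible pair. For $\xi\in\mathbb D_R\subset\mathbb C^n$, the recursion $s_t=g(s_{t-1},\xi_t)$ keeps its arguments in $\mathcal D$. The stacked path satisfies $s=\mathcal A(B\xi+\gamma)$, where $\mathcal A$ is convolution with $(A^j)_{j\ge0}$ and $|\mathcal A|\le M$. Differentiating this identity gives $|Ds|=O(1)$. The observations are therefore
$$\Gamma(\xi)=G\xi+F(\xi),\qquad\|F\|=O(R^2),\qquad|DF|=O(R).$$
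The argument following (6) shows that each coordinate of the exact $\Gamma$ is regular with bound $C$. Its expansion is the one obtained by iterating (2). By Lemma 3 and boundedness, on the support of the shocks,
$$\|\Gamma(\xi)-G\xi\|\le C(\|\xi\|+\sigma)^2. \tag{7}$$

*Step 2: a potential with small gradient.* Put $G^+=G^\top S^{-1}$ and $\Pi=I-G^+G$. Then $1+|G|+|G^+|+|\Pi|\le M_1$. Let $R'=R/(4M_1)$. For $w,y\in\mathbb D_{R'}$, the equation
$$u=y-F(\Pi w+G^+u)$$
has a unique solution with $\|u\|\le2R'$, by contraction, and this solution is holomorphic. The point $X=\Pi w+G^+u$ satisfies $\|X\|\le R/2$ and $\Gamma(X)=y$. Define
$$V(w,y)=\tfrac12(u^\top S^{-1}u-y^\top S^{-1}y)+h\,\mathrm{tr}\log(I+DF(X)G^+).$$
We claim that
$$|V|\le n\,O(R^3),\qquad\|\nabla_{w,y}V\|=O(R^2). \tag{8}$$
The first bound follows from $\|u-y\|=O(R^2)$, $|DF|=O(R)$ and $Td_y\le n$.

Implicit differentiation gives $|D_wu|=O(R)$ and $|D_yu-I|=O(R)$. Since $|\cdot|$ is invariant under transposition, the quadratic part of $V$ has gradient $O(R^2)$.

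For the trace term, let $e$ be the derivative of $X$ in one coordinate of $(w,y)$, so that $\|e\|_1=O(1)$. The corresponding derivative of the trace is
$$\mathrm{tr}\{(I+DF\,G^+)^{-1}D^2F(X)[e,\cdot]\,G^+\}.$$
The matrix $D^2F(X)[e,\cdot]$ is the Jacobian at $X$ of the map $\xi\mapsto DF(\xi)e$, whose $\ell^1$ norm is $O(R)$ on $\mathbb D_R$. By Cauchy's estimate, this matrix has norm $O(1)$ from $\ell^\infty$ to $\ell^1$. Any square matrix $Z$ satisfies
$$|\mathrm{tr}Z|=|\mathbb E\,\omega^\top Z\omega|\le\|Z\|_{\infty\to1},$$
where $\omega$ is a vector of independent random signs. Since $|h|\le R^2$, this proves (8).

*Step 3: the likelihood as a Laplace integral.* Take the exact pair $(\mathsf E_\sigma,\sigma^2)$. Let $\xi\sim\mathcal N(0,hI)$ and $w^\perp\sim\mathcal N(0,h(I-\Pi))$ be independent. Then $w=\Pi\xi+w^\perp\sim\mathcal N(0,hI)$ is independent of $u=G\xi\sim\mathcal N(0,hS)$, and $\xi=\Pi w+G^+u$.

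Conditionally on $\mathcal E=\{\|\xi\|\le r,\ \|w^\perp\|\le r\}$, the vector $\xi$ has the law of the model's shocks. By Šidák (1967), the probability that a centred Gaussian vector lies in a symmetric box is at least the product of the marginal probabilities. Hence $|\log\mathbb P(\mathcal E)|\le Cne^{-c/h}$.

On $\mathcal E$, both $\|w\|$ and $\|u\|$ are at most $M_1r\le R'/10$. Change variables from $u$ to $y$ at fixed $w$. The Jacobian of $y$ with respect to $u$ is $I+DF\,G^+$, so
$$p(y)=\frac{\mathcal N(y;0,hS)}{\mathbb P(\mathcal E)}\int_{\mathcal W_y}e^{-V(w,y)/h}\mathcal N(w;0,hI)\,dw, \tag{9}$$
where
$$\mathcal W_y=\{w:\|w\|\le M_1r,\ \|X(w,y)\|\le r,\ \|w-\Pi w\|\le r\}.$$

Put $a_-=r/M_1$ and $a_+=M_1r$. If $\|y\|\le a_-/2$, then $\|u\|\le a_-$, and hence
$$[-a_-,a_-]^n\subset\mathcal W_y\subset[-a_+,a_+]^n.$$
The analytic functions $X_i\pm r$ do not vanish at $w=0$, so their zero sets are null. Dominated convergence shows that (9) is continuous in $y$.

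Lemma 2 applies to both cubes and to $\tau V$ for $0\le\tau\le1$, with $\varrho=R'/2$ and $\kappa=O(R^2)$. For either cube,
$$-h\frac{d}{d\tau}\log\int_{[-a,a]^n}e^{-\tau V/h}\mathcal N(w;0,hI)\,dw=\mu_{\tau V}(V).$$
At $\tau=0$ the logarithm is at most $Cne^{-c/h}$ in absolute value. Put $\mathcal F(y,\sigma)=-h\log\{p(y)/\mathcal N(y;0,hS)\}$. Since $E^K_{\tau V}$ does not depend on the cube, for $h\le c/K$ we obtain
$$\Big|\mathcal F(y,\sigma)-\int_0^1E^K_{\tau V}V\,d\tau\Big|\le Cne^{-cK}. \tag{10}$$

*Step 4: regularity of $\mathcal F$.* Let $\mathcal F^K(y,h)$ be the integral in (10), with $V$ built from the pair $(E_0^K,h)$. It is holomorphic and bounded by $Cn$ for $\|y\|<c$ and $|h|<c/K$. By (6) and (10), it is within $Cne^{-cK}$ of $\mathcal F$.

For this pair, $F$ has no terms of weight below two, so $V$ has none of weight below three. In particular, $\mathcal L$ never lowers total weight in $(w,y,h)$.

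Increasing $K$ has two effects. By (6), the change in $E_0^K$ alters only terms of weight above $K$. The change in $\mathcal L$ acts only on monomials of degree above $K$ in $w$, so it too alters only terms of weight above $K$.

Hence $\mathcal F$ is regular with bound $Cn$, and $\mathcal F_{[j]}=0$ for $j<3$. Put $\ell_j(z)=-\mathcal F_{[j+2]}(z,1)$, a polynomial of degree at most $j+2$. Lemma 3 with $m=k+2$ proves (3) with $L_k$ replaced by
$$\log\mathcal N(y;0,\sigma^2S)+\sum_{j=1}^{k-1}\sigma^j\ell_j(y/\sigma). \tag{11}$$

*Step 5: Algorithm 1 computes (11).* Run the algorithm with untruncated formal series. Define the formal expectation of $\exp(\sum_{u\le t}b_u^\top z_u+\lambda^\top x_t)$ by iterating (2) with standard normal shocks, expanding in $\sigma$ and integrating termwise. We claim that it equals
$$\int e^{\sum_{u\le t}b_u^\top z_u}\prod_{u=1}^t\phi_u\chi_u\cdot e^{\lambda^\top m+\lambda^\top\Sigma\lambda/2}Q(\lambda)\,dz_{1:t}.$$

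This holds initially. Step (2a) preserves it, because multiplication by a polynomial in $(x_{t-1},\varepsilon_t)$ corresponds to differentiation in $(\beta_1,\beta_2)$. Including $z_t=Hx_t$ replaces $\lambda$ by $\lambda+H^\top b_t$. The Gaussian factor then equals $\int e^{b_t^\top z}\mathcal G(z,\lambda)\,dz$, and integration by parts turns $b_t$ into $-\partial_z$. This is Step (2b), so the claim follows by induction.

Thus $\prod_t\phi_t\chi_t$ has the formal moments of $z$. For fixed $T$, these are the asymptotic expansions of the exact moments, by Lemma 3 applied to $\Gamma$. Truncation of the shocks contributes only exponentially small terms.

By Step 4, the exact moments also have the expansions given by $\mathcal N(z;0,S)\exp(\sum_j\sigma^j\ell_j)$. To see this, integrate over $\|z\|\le\log(1/\sigma)$. By (7), the complement contributes less than any power of $\sigma$.

In both series, each coefficient is a polynomial times $\mathcal N(z;0,S)$, and such a function is determined by its moments. Hence $\sum_t\log\chi_t=\sum_j\sigma^j\ell_j$, which identifies $L_k$ with (11). ∎

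We record a consequence for Appendix D. Let $\mathcal F^+$ be $-h$ times the logarithm of the integral in (9), taken over $[-a_+,a_+]^n$. By Step 3 it has the same expansion as $\mathcal F$. Its derivative is $\partial_{y_i}\mathcal F^+=\mu_V(\partial_{y_i}V)$. By (8), Lemma 2 and the argument of Step 4, this derivative is regular with bound $C$, with approximants $E_V^K\partial_{y_i}V$. Integrating along segments and comparing asymptotic expansions identifies its coefficients with the derivatives of those of $\mathcal F$. Lemma 3 then gives
$$\sup_{z\in\mathbb D_1}\|\nabla\ell_j(z)\|\le C_j, \tag{12}$$
where $C_j$ does not depend on $T$.

**Proof of Corollary 1.** After decreasing $c$, the right side of (3) is at most $n\sigma^{-2}2^{-k}$. Together with the cost bound of Section 3.1, this gives (i) and (ii).

For (iii), let $p^{\rm G}$ be the density of the absolutely continuous part of the law with untruncated shocks. Some shock exceeds $r$ in absolute value with probability $\delta\le2ne^{-r^2/(2\sigma^2)}$. Given $y$, the probability that none does is $(1-\delta)p(y)/p^{\rm G}(y)$. By Markov's inequality, this is at least $1-\sqrt\delta$ with probability at least $1-\sqrt\delta$. By (7), $\|y\|\le c$ except with probability at most $Cne^{-c'/\sigma^2}$ for some $c'>0$. Now apply Theorem 1. ∎

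## D. Proofs for total variation and parameter inference

**Proof of Theorem 2(i).** We may assume that $\sigma$ is small and $T\le\sigma^{-2k}$. Put $\Lambda=\log(1/\sigma)$, and call a quantity *negligible* if it is smaller than every power of $\sigma$.

*Step 1: bounds on predictive coefficients.* Call a sequence of polynomials in $z_{1:t}$ *bounded* if their degrees and their suprema on $\mathbb D_1$ are bounded uniformly in $t$. Such polynomials are at most $C(1+\|z\|)^C$ in absolute value.

For sample size $t$, the last block of $S^{-1}z$ is $\Omega_t^{-1}(z_t-Hm^-)$. Also, $\Omega_t$ is at most the variance of the linearized $z_t$. Hence $\Omega_t$, $\Omega_t^{-1}$ and the linear function $Hm^-$ are bounded. Integration against $\phi_t$ therefore preserves boundedness.

Let $e_{t,j}$ be the coefficient of $\sigma^j$ in $\log\chi_t$. It is the difference between the $\ell_j$ for sample sizes $t$ and $t-1$, so (12) bounds its gradient in $z_t$. The formal identity $\int\phi_t\chi_t=1$ expresses $\int\phi_te_{t,j}$ through the $e_{t,i}$ with $i<j$. By induction on $j$, each sequence $(e_{t,j})_t$ is bounded.

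*Step 2: one-step error.* Let $p_t$ be the exact predictive density of $z_t$. Apply Theorem 1 at order $3k+1$ to the sample sizes $t$ and $t-1$, and subtract. For any fixed $C'$, uniformly on $\|z_{1:t}\|\le C'\Lambda$, Step 1 gives
$$\sqrt{p_t}=\sqrt{\phi_t}\,\{P_t+\sigma^kZ_t+O(\sigma^{k+1}\Lambda^C)\},$$
where $(Z_t)$ is a bounded sequence of polynomials. On this set $P_t>0$.

The event $\|\varepsilon\|>\Lambda$ is negligible. Outside it, (7) gives $\|z\|\le C\Lambda$ and $\|z-G\varepsilon\|\le C\sigma\Lambda^2$. Take $C'$ large. For pasts with $\|z_{1:t-1}\|\le C\Lambda$, the mass of $\phi_tP_t^2$ on $\|z_t\|>C'\Lambda$ is negligible. So is the expected mass of $p_t$ on that set.

Normalization at most doubles the $L^2$ distance to a unit vector. With $\bar Z_t=\int\phi_tZ_t^2\,dz_t$, we obtain
$$\mathbb E\|\sqrt{p_t}-\sqrt{q_t}\|_2^2\le C\sigma^{2k}\{1+\mathbb E[\bar Z_t(z);\|\varepsilon\|\le\Lambda]\}.$$
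Lemma 1 with $j=1$ lets us replace $z$ by $G\varepsilon$ on the right, at a cost of $O(\sigma\Lambda^C)$.

The non-negative polynomial $\bar Z_t\circ G$ has bounded degree and is uniformly bounded on the unit polydisc. Its standard Gaussian expectation is $\sum_j(\Delta/2)^j(\bar Z_t\circ G)(0)/j!$, which is at most $C$ by repeated use of Lemma 1. The density of $\varepsilon$ is at most twice the Gaussian density. Therefore
$$\mathbb E\,\delta_t\le C\sigma^{2k},\qquad\text{where }\delta_t=1-\int\sqrt{p_tq_t}.$$

*Step 3: summing over time.* We use a standard Hellinger argument (Jacod and Shiryaev, 2003, Chapter V). Let $Y_t=\prod_{u\le t}\sqrt{q_u/p_u}$, and let $\tau$ be the first time that $Y_t>2$, capped at $T$. Put $\eta=\sum_t\mathbb E\delta_t$. Under $p$,
$$\mathbb EY_\tau=1-\mathbb E\sum_{t\le\tau}Y_{t-1}\delta_t\ge1-2\eta,\qquad\mathbb EY_\tau^2\le1.$$
Hence $\mathbb E(1-Y_\tau)^2\le4\eta$. Since $(1-Y_T^2)_+\le2|1-Y_\tau|$,
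$$\mathrm{TV}(p,q^{(k)})=\mathbb E(1-Y_T^2)_+\le4\sqrt\eta\le C\sqrt T\sigma^k.\qquad∎$$

**Proof of Theorem 2(ii).** Again assume $T\le\sigma^{-2k}$. Take as state the first $k$ terms in the expansion of $s_t$. They follow a recursion that is polynomial in the previous state, $\xi_t$ and $h$. Its state Jacobian at the origin is block diagonal with blocks $A$.

The pruned solution is thus a model of the form (1) with $f_+=0$ and the same $G$. It satisfies both assumptions with a larger $M$. Truncating its shocks at a small enough level changes its law negligibly.

Its formal moments agree with those of the exact equilibrium through $\sigma^{k-1}$. By Step 5 of Appendix C, the two models therefore have the same $q^{(k)}$. Apply part (i) to both and use the triangle inequality. ∎

**Proof of Theorem 2(iii).** Write $z_t$ for the first scaled observable, and put $\tilde z_t=z_t+\sigma^kz_t^{k+1}$. Let $e=1$ if $k$ is odd and $e=2$ if $k$ is even. Then $k+e$ is even and $\tilde z_t^e-z_t^e\ge\sigma^kz_t^{k+e}$.

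By Appendix B, $g$ contracts in $x$ at a rate $\rho<1$ and is Lipschitz in $\xi$. Also $\|\gamma(x,\xi)\|\le C(\|x\|+\|\xi\|+\sigma)^2$. It follows that
$$\|x_t\|\le C\Big(1+\sum_{j\ge0}\rho^j\|\varepsilon_{t-j}\|\Big),$$
and that $z_t$ differs from its linearization by $O(\sigma)$ in $L^2$, uniformly in $t$. Since $S\succeq I/M$, we have $\mathbb Ez_t^2\ge c$. The means of $T^{-1}\sum_tz_t^e$ and $T^{-1}\sum_t\tilde z_t^e$ therefore differ by at least $c\sigma^k$.

Replacing $\varepsilon_u$ by an independent copy $\varepsilon_u'$ changes $x_t$, for $t\ge u$, by at most $C\rho^{t-u}\|\varepsilon_u-\varepsilon'_u\|$. Each of the two sums then changes by at most $C$ in $L^2$. By the Efron–Stein inequality, both averages have variance at most $C/T$. Chebyshev's inequality, applied at the midpoint of their means, proves (iii). ∎

**Proof of Corollary 2.** In (i), the two likelihoods are within a factor $e^{\pm\eta}$ of each other for every $\theta$. The same is then true of their integrals against the prior, and Bayes' formula gives the claim.

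In (ii), the expected distance between the posteriors is at most the distance between the joint laws of $(\theta,y)$ plus the distance between their $y$-marginals. Each is at most $\sup_\theta\mathrm{TV}(p_\theta,q^{(k)}_\theta)$. ∎

## E. Proofs for the applications

**Proof of Proposition 3.** Since $\Xi$ is invertible, the policy and technology innovations are linear functions of $(\hat\pi,\hat{\mathsf R})$ at times $t$ and $t-1$. The block of the transfer matrix from these two innovations to inflation and the interest rate is therefore invertible at every frequency.

The spending innovation and the measurement error of output growth affect output growth only. The first has a coefficient proportional to $(1-e^{-i\omega})/(1-\rho_ge^{-i\omega})$, where $\rho_g$ is the persistence of spending. The second has a constant coefficient. If this constant is non-zero, the rank is three at every frequency. If all measurement errors vanish, the rank at $\omega=0$ is two. ∎

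**Proof of Proposition 4.** Assumption 1(i) is immediate. The map $A\mapsto W_+A^2+W_-$ is a contraction of the set $\{|A|\le0.11\}$ into itself. For its fixed point, $J=I-W_+A$ satisfies $|J-I|\le0.011$. Thus $|N|\le0.11$, and Assumption 1(ii) holds.

Here $B=J^{-1}$, so $|\mathcal AB-I|\le(0.89\times0.989)^{-1}-1<0.14$. Since $G$ consists of rows of $\mathcal AB$, we have $|S-I|<0.3$. Hence $|S^{-1}|<2$. ∎
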